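\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\hamming}{d_{\mathrm H}}

\title{A Direct Sum Theorem for Efficient Agnostic Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanneke, Moran, and Waknine~\cite{HMW24} asked how the cost of learning $r$ tasks at once depends on the cost of learning one. We answer the computational form of this question for agnostic learning with independent instances and arbitrary labels. If a binary class $C$ is approximated in $L_1$, to error $\poly(\eps/r)$, by a dictionary of size $N$, then $C^r$ can be learned to excess risk $\eps$ in time $(rN/\eps)^{O(\log(1/\eps))}$. It follows that, for every class and marginal, a direct sum raises the single-instance statistical query cost only to the power $O(\log(1/\eps))$, whatever the value of $r$. This power is optimal. For VC classes we determine the worst-case cost over product marginals for all $r$ and $\eps$: unless the class consists of at most one concept and its complement, it is $(2+r/\log(1/\eps))^{\Theta(\log(1/\eps))}$.
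\end{abstract}

\section{Introduction}

The $r$-fold direct sum $C^r$ of a class $C\subseteq\{0,1\}^{\X}$ consists of the maps
\[
  (c_1\otimes\cdots\otimes c_r)(x_1,\ldots,x_r)=\bigl(c_1(x_1),\ldots,c_r(x_r)\bigr),
  \qquad c_i\in C.
\]
A prediction is correct only if all its coordinates are. Hanneke, Moran, and Waknine~\cite{HMW24} proposed to study how the resources needed for learning scale under this operation, both for arbitrary distributions and for product marginals $\mu^r$. More, Das, and Gupta~\cite{MDG26} compared the class $\F$ of constant functions on $\{0,1\}$ with the class $\G=\{0,\mathrm{id}\}$. They showed that $\F^r$ and $\G^r$ need $\Theta(1/\eps^2)$ and $\Theta(r/\eps^2)$ examples, respectively, in the agnostic setting.

Sample bounds leave open whether a direct sum can be learned efficiently. In the realizable case one treats the coordinates separately. In the agnostic case the best hypothesis may be correct on only a small fraction of the examples, and the remaining examples can mislead the learner in every coordinate. Empirical risk minimization searches over exponentially many hypotheses, already for $\G^r$, and regression on each label faces $2^r$ labels.

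We determine the cost when the instances $x_1,\ldots,x_r$ are independent. The label vector may depend on the whole input in any way. Theorem~\ref{thm:direct} shows that the cost of $L_1$ regression~\cite{KKMS08} for one instance, raised to the power $O(\log(1/\eps))$, suffices for the direct sum. It also bounds the statistical query cost of $C^r$ from both sides in terms of that of $C$. Theorem~\ref{thm:rate} gives matching bounds for every VC class. The lower bounds are unconditional in the statistical query model~\cite{Kea98}.

We know of no earlier algorithm with these guarantees, even for $\G^r$. General results on multiclass and multi-output learning~\cite{CEH25,Pab26,RST23}, and on uniform convergence in product spaces~\cite{HMS26}, concern learnability and sample size. Christiano's local learning algorithm~\cite{Chr14} applies to $\G^r$, but its exponent is linear in the number of nonzero input coordinates. The closest technique is the list decoding of direct product codes by Impagliazzo, Jaiswal, Kabanets, and Wigderson~\cite{IJK09,IJKW10}; see also~\cite{PT26}. We borrow two ideas from that work: all accurate hypotheses lie near a few centers, and a center can be found by conditioning on some trusted coordinates. Those decoders query the received word at chosen inputs, whereas we have only random examples. Moreover, a center can be far less accurate than the hypotheses near it, so a second step is needed. Our proofs also use multiaccuracy boosting~\cite{TTV09,HKRR18}, truncated inclusion--exclusion~\cite{LN90}, and Smolyak's sparse tensor products~\cite{Smo63}. The lower bounds follow the statistical query dimension method~\cite{BFJ94,Szo09,Fel12}.

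\section{Preliminaries}\label{sec:prelim}

All classes are nonempty, and we make the usual measurability assumptions. For a distribution $D$ on labeled examples, write
\[
  L_D(h)=\Prb_D\bigl(h(x)\neq y\bigr),\qquad \acc_D(h)=1-L_D(h),\qquad L_D(H)=\inf_{h\in H}L_D(h).
\]
A learner for $H$ has \emph{excess risk} $\eps$ if its output $f$ satisfies $\E L_D(f)\leq L_D(H)+\eps$. Learners may be randomized and improper. Throughout, $0<\eps\leq1/12$ and
\[
  \lambda=\lceil\log_2(1/\eps)\rceil,\qquad b=2+r/\lambda .
\]
Both $r$ and $1/\eps$ are at most $b^\lambda$.

A \emph{statistical query} of tolerance $\tau$ specifies a function $\varphi(x,y)\in[-1,1]$ and receives any number within $\tau$ of $\E_D\varphi$. Let $Q(\gamma\mid H,\nu)$ be the least integer $q\geq1$ for which some learner, knowing $H$ and $\nu$ and making at most $q$ queries of tolerance $1/q$, has excess risk $\gamma$ for every $D$ with marginal $\nu$.

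Our algorithms use statistical queries and unlabeled examples. An algorithm has \emph{budget} $T$ if its running time, its inverse tolerance, and the time to evaluate its queries and its output are all at most $T$. Real arithmetic and evaluations of given functions on $\X$ take unit time. Answering each query from a fresh sample turns it into an ordinary learner that runs in time $\poly(T/\eps)$ and has an additional failure probability of at most $\eps$.

For $c:\X\to\{0,1\}$, put $\sigma_c=(-1)^c$. An \emph{$(N,\delta)$-dictionary} for $c$ under $\mu$ is a set $G$ of at most $N$ functions $\X\to[-1,1]$ such that
\[
  \E_\mu\Bigl|\sigma_c-\sum_{g\in G}a_gg\Bigr|\leq\delta
  \qquad\text{for some coefficients with }\sum_{g\in G}|a_g|\leq N.
\]
It is a dictionary for $C$ if it is one for every $c\in C$. The usual example is a set of low-degree monomials.

Suppose now that $x\sim\mu_1\otimes\cdots\otimes\mu_r$. A \emph{product predictor} is a map $c=c_1\otimes\cdots\otimes c_r$ with arbitrary $c_i:\X\to\{0,1\}$. Product predictors carry the pseudometric
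\[
  \Delta(c,h)=\E\,\hamming\bigl(c(x),h(x)\bigr)=\sum_{i=1}^r\E u_i,
  \qquad u_i=\one\{c_i(x_i)\neq h_i(x_i)\},
\]
where $\hamming$ is Hamming distance. Let $G_i$ be an $(N,\delta)$-dictionary for $h_i$ under $\mu_i$, and set
\[
  G_i^c=\{1\}\cup\{\sigma_{c_i}g:g\in G_i\}.
\]
Since $u_i=(1-\sigma_{c_i}\sigma_{h_i})/2$, there is a combination $v_i$ of $G_i^c$, with coefficients of $\ell_1$ norm at most $N$, such that $\E|u_i-v_i|\leq\delta$. Write $u_A=\prod_{i\in A}u_i$, and similarly $v_A$. Expanding the product and using independence gives $\E|u_A-v_A|\leq\prod_{i\in A}(\E u_i+\delta)-\prod_{i\in A}\E u_i$. Hence, with $\Delta=\Delta(c,h)$,
\begin{equation}\label{eq:products}
  \sum_{|A|=j}\E u_A\leq\frac{\Delta^j}{j!},
  \qquad
  \sum_{|A|=j}\E|u_A-v_A|\leq\frac{(\Delta+r\delta)^j-\Delta^j}{j!}.
\end{equation}

We need three standard tools. The first is the Chernoff bound. If $W$ is a sum of independent indicators, $t\geq\E W$, and $0<\alpha\leq1$, then
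\begin{equation}\label{eq:chernoff}
  \Prb\bigl(W\geq(1+\alpha)t\bigr)\leq e^{-\alpha^2t/3},
  \qquad
  \Prb\bigl(W\leq(1-\alpha)\E W\bigr)\leq e^{-\alpha^2\E W/2}.
\end{equation}

The second is gradient ascent with statistical queries; see~\cite{FGV17}. Let $\gamma(\theta;x,y)$ be concave in $\theta\in[-B,B]^n$, where $B\geq1$, with supergradients in $[-B,B]^n$. Projected ascent maximizes $\E_D\gamma$ to within $\eps$ using $\poly(nB/\eps)$ steps and queries of tolerance $1/\poly(nB/\eps)$.

The third is the construction of nets. Suppose that $C$ has finite VC dimension and a \emph{consistency oracle}, which returns a concept consistent with a labeled sample if there is one. Let $\delta_0\leq1/4$. From unlabeled examples, in time $(\delta_0^{-1}\log(r/\eps))^{O(1)}$ and with failure probability at most $\eps/r$, one can compute a $\delta$-net of $C$ in $L_1(\mu)$ of size $\delta^{-O(1)}$ for any $\delta\in[\delta_0,1/4]$. The exponents depend only on the VC dimension. To do so, draw a sample that estimates all distances to within $\delta_0/2$, enumerate its labelings one point at a time, and take a maximal empirical $\delta/2$-packing. Sauer's lemma bounds the time, and Haussler's packing theorem~\cite{Hau95} bounds the size.

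\section{Main results}\label{sec:main}

\begin{theorem}[Direct sum theorem]\label{thm:direct}
There is a universal constant $K$ such that the following hold for every $C\subseteq\{0,1\}^{\X}$, every $\mu$, and all $r$ and $\eps$. Put $\delta=(\eps/r)^K$.
\begin{enumerate}
\item[(a)] Given an $(N,\delta)$-dictionary for $C$ under $\mu$, an algorithm with budget $(rN/\eps)^{K\lambda}$ learns $C^r$ with excess risk $\eps$ for every distribution with marginal $\mu^r$.
\item[(b)] The statistical query costs satisfy
\[
  Q(\eps\mid C^r,\mu^r)\leq\Bigl(\frac r\eps\,Q(\delta\mid C,\mu)\Bigr)^{K\lambda}.
\]
\item[(c)] Conversely, for $0<\gamma\leq1/2$ and $1\leq s\leq r$,
\[
  Q\bigl((\gamma/4)^s\mid C^r,\mu^r\bigr)\geq\bigl(\gamma^K\,Q(\gamma\mid C,\mu)\bigr)^{s/K}.
\]
\end{enumerate}
\end{theorem}

With $\gamma$ constant, part (c) produces a power of the same order as the one in part (b). As an application of part (a), let $C$ be the class of size-$S$ circuits of constant depth on $\{0,1\}^n$, and let $\mu$ be uniform. The low-degree parities form a dictionary~\cite{LMN93}, so $C^r$ is agnostically learnable in time quasi-polynomial in $n$, $S$, $r$, and $1/\eps$.

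Say that $C$ \emph{contains $\G$} if two of its concepts agree at one point and differ at another. Otherwise $C\subseteq\{c,1-c\}$ for some $c$, as is the case for $\F$.

\begin{theorem}[Rate for VC classes]\label{thm:rate}
Let $C\subseteq\{0,1\}^{\X}$ have finite VC dimension. There is a constant $K_C$, depending only on that dimension, such that the following hold for all $r$ and $\eps$.
\begin{enumerate}
\item[(a)] Given a consistency oracle, an algorithm with budget $(2+r/\lambda)^{K_C\lambda}$ learns $C^r$ with excess risk $\eps$ for every distribution with a product marginal. The marginal need not be known.
\item[(b)] If $C$ contains $\G$, then
\[
  (2+r/\lambda)^{\lambda/216}\leq\sup_\mu Q(\eps\mid C^r,\mu^r)\leq(2+r/\lambda)^{K_C\lambda}.
\]
\item[(c)] If $C$ does not contain $\G$, then budget $\poly(r/\eps)$ suffices.
\end{enumerate}
\end{theorem}

Both algorithms have two steps. Section~\ref{sec:locate} finds a center within distance $O(\lambda)$ of a good hypothesis, and Section~\ref{sec:local} competes with the hypotheses near that center. Section~\ref{sec:lower} gives the lower-bound construction. The last two subsections prove the theorems.

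\subsection{Locating a good hypothesis}\label{sec:locate}

In this subsection $D$ has a product marginal. Choose universal integers $K_1,K_2,K_3$ in this order, each sufficiently large, and set
\[
  \eta=10^{-4},\qquad k=K_1\lambda,\qquad R_0=K_2\lambda,\qquad \delta=(\eps/r)^{K_3}.
\]

\begin{proposition}\label{prop:locate}
Let $h^\star$ and $h$ be product predictors with $\acc_D(h^\star)\geq\eps$ and $\Delta(h,h^\star)\leq\lambda$. Let $G_i$ be an $(N,\delta)$-dictionary for $h_i$ under $\mu_i$. Given $G_1,\ldots,G_r$, an algorithm with budget $(bN)^{O(\lambda)}$ outputs at most $1+8\eps^{-1}\log_2r$ product predictors. With probability at least $1-\eps$, one of them is within distance $R_0$ of $h^\star$.
\end{proposition}

The algorithm halves the distance in each round. The first lemma keeps its list short.

\begin{lemma}\label{lem:packing}
Let $0<p\leq1$ and $R\geq2\ln(3/p)$. Consider a family of product predictors at pairwise distance at least $8R$, each satisfying $\Prb_D(\hamming(c(x),y)\leq2R)\geq p$. The family has at most $2/p$ members.
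\end{lemma}

\begin{proof}
If the events for $c$ and $c'$ both occur, then $\hamming(c(x),c'(x))\leq4R$. By~\eqref{eq:chernoff}, this has probability at most $e^{-R}\leq p^2/9$. If there were $n=\lceil2/p\rceil\leq3/p$ members, the union of their events would have probability at least $np-n^2p^2/18\geq3/2$.
\end{proof}

Fix $h$ and $h^\star$ as in the proposition, and a product predictor $c$ with $\Delta=\Delta(c,h)\geq R_0/4$. We may assume that $\eta\Delta\geq2k$. Define
\[
  U=\{i:h_i(x_i)\neq c_i(x_i)\},\qquad V=\{i:y_i\neq c_i(x_i)\},
\]
and
\[
  d=\hamming(h(x),y)=|U|+|V|-2|U\cap V|.
\]
Let $t=\min\{r,\lfloor(1+2\eta)\Delta\rfloor\}$. For each $k$-element set $A\subseteq[r]$, consider the events
\[
  \Phi_A=\{|V|\leq t,\ A\subseteq V\},\qquad E_A=\Phi_A\cap\{A\subseteq U\}.
\]
Given $t$, the learner can observe $\Phi_A$, but it cannot observe $E_A$. Finally, put
\[
  w=\sum_A\one_{E_A}=\one\{|V|\leq t\}\binom{|U\cap V|}{k},
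  \qquad Z=\E w,\qquad M=\frac{\Delta^k}{k!}.
\]
The next lemma says that weighting by $w$ suppresses the examples whose labels are far from $h(x)$.

\begin{lemma}\label{lem:weights}
We have $Z\geq4^{-k}M\geq4$ and $\E[wd]\leq14\eta\Delta Z$.
\end{lemma}

\begin{proof}
By~\eqref{eq:chernoff}, the three events
\[
  y=h^\star(x),\qquad \hamming(h(x),h^\star(x))\leq\eta\Delta,\qquad \bigl||U|-\Delta\bigr|\leq\eta\Delta
\]
occur together with probability at least $\eps-e^{-\eta\Delta/6}-2e^{-\eta^2\Delta/3}\geq\eps/2$. They imply $|V|\leq t$ and $|U\cap V|\geq(1-2\eta)\Delta$. Since $k\leq\eta\Delta$,
\begin{equation}\label{eq:Z}
  Z\geq\frac\eps2(1-3\eta)^kM\geq4^{-k}M\geq\Bigl(\frac{\Delta}{4k}\Bigr)^k\geq4.
\end{equation}

For the second bound, only examples with $|V|\leq(1+2\eta)\Delta$ contribute. There are three cases.
\begin{itemize}
\item If $|U|\leq(1+\eta)\Delta$ and $|U\cap V|\geq(1-5\eta)\Delta$, then $d\leq13\eta\Delta$.
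\item If $|U|\leq(1+\eta)\Delta$ and $|U\cap V|<(1-5\eta)\Delta$, then $wd\leq3\Delta(1-5\eta)^kM$.
\item If $|U|>(1+\eta)\Delta$, then $wd\leq3|U|\,2^kM$.
\end{itemize}
In the last case, use Cauchy--Schwarz, the bound $\E|U|^2\leq4\Delta^2$, and~\eqref{eq:chernoff}. Altogether,
\[
  \E[wd]\leq13\eta\Delta Z+\Delta M\Bigl(3(1-5\eta)^k+6\cdot2^ke^{-\eta^2\Delta/6}\Bigr).
\]
Each term in parentheses is at most $\frac{\eta\eps}{4}(1-3\eta)^k$, the first by the choice of $K_1$ and the second by the choice of $K_2$. Now apply the first inequality in~\eqref{eq:Z}.
\end{proof}

To use these weights without knowing $U$, we learn to predict each $y_j$ from $x_j$ and $x_A=(x_i)_{i\in A}$. We then freeze $x_A$ at a random value, which leaves a product predictor.

\begin{lemma}\label{lem:refine}
Given $c$, $t$, and the dictionaries, an algorithm with budget $(bN)^{O(\lambda)}$ outputs a list of product predictors. With probability at least $1-\eps/r$, one of them satisfies $\Delta(c',h^\star)\leq122\eta\Delta$.
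\end{lemma}

\begin{proof}
Let $\tau=1/\bigl(rN^{k+1}\binom rk\bigr)$. For each $A$ and $j\notin A$, we compute a function $f_{A,j}(x_A,x_j)\in[-1,1]$ such that
\begin{equation}\label{eq:multiaccuracy}
  \Bigl|\E\bigl[\one_{\Phi_A}\,g(x)\,\bigl((-1)^{y_j}-f_{A,j}\bigr)\bigr]\Bigr|\leq\tau
\end{equation}
for all products $g(x)=g_j(x_j)\prod_{i\in A}g_i(x_i)$ with $g_j\in G_j$ and $g_i\in G_i^c$ for $i\in A$. Start from $f=0$ and estimate these correlations to within $\tau/4$. While some estimate has absolute value at least $3\tau/4$, add the corresponding $\pm\tau g/2$ to $f$ and clip to $[-1,1]$. Each update decreases $\E[\one_{\Phi_A}((-1)^{y_j}-f)^2]$ by at least $\tau^2/4$, so there are at most $4/\tau^2$ updates.

Define
\[
  W_A(x)=\#\bigl\{j\notin A:\ \one\{f_{A,j}(x_A,x_j)<0\}\neq h_j(x_j)\bigr\}.
\]
The number $1-\sigma_{h_j}f_{A,j}$ is nonnegative, and it is at least $1$ whenever $j$ is counted. Therefore
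\begin{equation}\label{eq:W}
  \frac{W_A}2\leq\sum_{j\notin A}\frac{1-\sigma_{h_j}f_{A,j}}2
  \leq d+\sum_{j\notin A}\sigma_{h_j}\,\frac{(-1)^{y_j}-f_{A,j}}2 .
\end{equation}
Multiply by $\one_{E_A}=\one_{\Phi_A}u_A$, take expectations, and sum over $A$. To bound the last term, replace $u_A\sigma_{h_j}$ by $v_A\widetilde\sigma_j$, where $\widetilde\sigma_j$ is the dictionary approximation of $\sigma_{h_j}$. By independence,
\[
  \E|u_A\sigma_{h_j}-v_A\widetilde\sigma_j|\leq2\,\E|u_A-v_A|+\delta\,\E u_A.
\]
By~\eqref{eq:products} and the choice of $K_3$, the total replacement error is at most
\[
  rM\bigl(2((1+r\delta)^k-1)+\delta\bigr)\leq2^{k+2}r^2\delta M\leq\tfrac12\,4^{-k}M\leq Z/2.
\]
The function $v_A\widetilde\sigma_j$ is a combination of the products in~\eqref{eq:multiaccuracy}, with coefficients of $\ell_1$ norm at most $N^{k+1}$. After the replacement, the total contribution is thus at most $\binom rk rN^{k+1}\tau=1\leq Z/2$. Lemma~\ref{lem:weights} and~\eqref{eq:W} now give
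\[
  \sum_A\E[\one_{E_A}W_A]\leq2(14\eta\Delta Z+Z)\leq30\eta\Delta Z.
\]
Since $\sum_A\Prb(E_A)=Z$, Markov's inequality yields
\begin{equation}\label{eq:markov}
  \sum_A\Prb\bigl(E_A\cap\{W_A\leq60\eta\Delta\}\bigr)\geq Z/2.
\end{equation}

Call $(A,x_A)$ \emph{good} if $\E[W_A\mid x_A]\leq120\eta\Delta$. Given $x_A$, the variable $W_A$ is a sum of independent indicators. For a pair that is not good,~\eqref{eq:chernoff} gives $\Prb(W_A\leq60\eta\Delta\mid x_A)\leq e^{-15\eta\Delta}$. Also $\one_{E_A}\leq u_A$, and $u_A$ depends only on $x_A$. Such pairs therefore contribute at most $e^{-15\eta\Delta}M\leq Z/4$ to~\eqref{eq:markov}. Hence
\[
  \sum_A\Prb\bigl((A,x_A)\text{ is good}\bigr)\geq Z/4\geq1.
\]

Draw $\lceil\binom rk\ln(r/\eps)\rceil$ unlabeled examples $x$. With probability at least $1-\eps/r$, one of them forms a good pair with some $A$. For every drawn $x$ and every $A$, output the product predictor
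\[
  c'_j=\one\{f_{A,j}(x_A,\cdot)<0\}\quad(j\notin A),\qquad c'_j=0\quad(j\in A).
\]
A good pair gives $\Delta(c',h^\star)\leq120\eta\Delta+k+\lambda\leq122\eta\Delta$. The budget bound follows from $\binom rk\leq(eb)^k$. Once $x_A$ is frozen, the factors involving $c$ are constants, so evaluating $c'$ does not require evaluating $c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:locate}]
Start with $R=r$ and a list containing the zero predictor. We maintain the property that some member $c$ of the list satisfies $\Delta(c,h^\star)\leq R$. While $R\geq R_0$, put $R'=R/22$ and do the following.
\begin{enumerate}
\item Run Lemma~\ref{lem:refine} for every member of the list and every $t\in\{0,\ldots,r\}$.
\item For each resulting $c'$, estimate $\Prb_D(\hamming(c'(x),y)\leq2R')$ to within $\eps/4$. Discard $c'$ if the estimate is below $\eps/2$.
\item Estimate the distances between survivors to within $1$. Add to the list a maximal set of survivors whose estimated pairwise distances exceed $9R'$. Then halve $R$.
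\end{enumerate}
Lemma~\ref{lem:packing}, applied with $R'$ and $p=\eps/4$, shows that a round adds at most $8/\eps$ predictors. This holds whether or not $h$ and $h^\star$ exist.

If $\Delta(c,h^\star)\leq R/2$, the property is preserved. Otherwise $R/4\leq\Delta(c,h)\leq2R$. Except with probability $\eps/r$, step 1 then produces $c'$ with $\Delta(c',h^\star)\leq244\eta R\leq R'$. For this $c'$, the probability in step 2 is at least $\eps-e^{-R'/3}\geq3\eps/4$, so $c'$ survives. Some added predictor is within $10R'$ of $c'$, and hence within $11R'=R/2$ of $h^\star$. There are at most $\log_2r$ rounds.
\end{proof}

\subsection{Learning near a center}\label{sec:local}

Fix product predictors $c$ and $h^\star$. From now on, $u_i$ and $U$ refer to disagreements between $c$ and $h^\star$, and $V$ is as before. Thus $h^\star(x)=y$ exactly when $U=V$. A \emph{feature} is a pair $(J,g)$, where $J\subseteq[r]$ is nonempty and $g:\X^r\to[-1,1]$.

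\begin{lemma}\label{lem:local}
Suppose we are given $c$, a bound $B\geq1$, and a list of $n$ features with $|J|\leq m$. For $\theta\in[-B,B]^n$, put $p_J^\theta=\sum_g\theta_{J,g}\,g$, where the sum is over the listed features with first entry $J$. Assume that some $\theta^\star\in[-B,B]^n$ satisfies
\begin{equation}\label{eq:local}
  \sum_{\emptyset\neq J\subseteq[r]}2^{|J|}\,\E\bigl|u_J-p_J^{\theta^\star}\bigr|\leq\eps.
\end{equation}
Then one can find a randomized predictor of accuracy at least $\acc_D(h^\star)-3\eps$. The budget is polynomial in $r$, $n$, $B$, $2^m$, $1/\eps$, and the time to evaluate $c$ and the features.
\end{lemma}

\begin{proof}
Let $e_T$, for $T\subseteq[r]$, be the standard basis of the space of signed measures on subsets of $[r]$. Put $\nu_J=\sum_{T\subseteq J}(-1)^{|J\setminus T|}e_T$. For nonempty $J$, this measure has total mass zero and $\ell_1$ norm $2^{|J|}$. Inclusion--exclusion gives
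\[
  e_U=e_\emptyset+\sum_{J\neq\emptyset}u_J\nu_J .
\]
Define $\xi_\theta(x)=e_\emptyset+\sum_{J\neq\emptyset}p_J^\theta(x)\nu_J$. It has total mass one and at most $1+n2^m$ nonzero entries. Let $\xi_\theta^+$ and $\xi_\theta^-$ be its positive and negative parts, and set
\[
  \Gamma(\theta)=\E_D\bigl[\xi_\theta(x)(V)-\|\xi_\theta^-(x)\|_1\bigr].
\]
The integrand is concave in $\theta$, with supergradient coordinates bounded by $1+2^m$. By~\eqref{eq:local}, $\E\|\xi_{\theta^\star}-e_U\|_1\leq\eps$, so $\Gamma(\theta^\star)\geq\acc_D(h^\star)-2\eps$. Gradient ascent finds $\theta$ with $\Gamma(\theta)\geq\acc_D(h^\star)-3\eps$.

On input $x$, draw $T$ from $\xi_\theta^+(x)/\|\xi_\theta^+(x)\|_1$ and flip the coordinates of $c(x)$ that lie in $T$. Write $z=\|\xi_\theta^-(x)\|_1$, so that $\|\xi_\theta^+(x)\|_1=1+z$. The prediction equals $y$ with probability
\[
  \frac{\xi_\theta^+(x)(V)}{1+z}\geq\xi_\theta^+(x)(V)-z\geq\xi_\theta(x)(V)-z.
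\]
Its accuracy is therefore at least $\Gamma(\theta)$.
\end{proof}

Both upper bounds use the following learner. It runs Proposition~\ref{prop:locate}, applies Lemma~\ref{lem:local} at each center, estimates the resulting accuracies to within $\eps$, and keeps the best predictor. To output a function, it draws one uniform number in $[0,1]$ and uses the corresponding quantile of the prediction, in lexicographic order, at every input. This preserves expected accuracy.

For the analysis, fix $h^\star\in C^r$ with $L_D(h^\star)\leq L_D(C^r)+\eps$. If $\acc_D(h^\star)<\eps$, every predictor has excess risk at most $2\eps$. Otherwise it suffices to supply dictionaries for Proposition~\ref{prop:locate}, and features that satisfy~\eqref{eq:local} whenever $\Delta(c,h^\star)\leq R_0$. The excess risk is then $O(\eps)$, and dividing $\eps$ by a constant changes only the constants in the theorems.

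\subsection{A lower bound for products}\label{sec:lower}

\begin{lemma}\label{lem:lower}
Let $H$ be a class with finitely many labels, let $D_0$ have marginal $\nu$, and let $0<\beta\leq1$. Suppose that $h_1,\ldots,h_N\in H$ are Bayes optimal for $D_0$, and that functions $\psi_j(x,y)\in[-1,1]$ satisfy
\[
  \E_{D_0}[\psi_j\mid x]=0,\qquad
  |\E_{D_0}\psi_i\psi_j|\leq\frac1N\quad(i\neq j),\qquad
  \E_{D_0}\bigl[\psi_j\one\{h_j(x)=y\}\bigr]\geq\beta.
\]
Then, for every $s\geq1$,
\[
  Q\bigl((\beta/2)^s\mid H^s,\nu^s\bigr)\geq(\beta^2N/32)^{s/6}.
\]
\end{lemma}

\begin{proof}
We may assume $N\geq2$. For $\omega\in[N]^s$, let $\Psi_\omega=\psi_{\omega_1}\otimes\cdots\otimes\psi_{\omega_s}$, and let $D_\omega$ have density $1+\Psi_\omega$ with respect to $D_0^s$. Its marginal is $\nu^s$. If $a$ is the Bayes accuracy of $D_0$, then $D_0^s$ has Bayes accuracy $a^s$, whereas $h_{\omega_1}\otimes\cdots\otimes h_{\omega_s}$ has accuracy at least $a^s+\beta^s$ under $D_\omega$.

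The Gram matrix of the $\psi_j$ has operator norm at most $2$, so that of the $\Psi_\omega$ has norm at most $2^s$. For uniform $\omega$ and any $\varphi$ bounded by $1$, it follows that
\begin{equation}\label{eq:bessel}
  \E_\omega\bigl(\E_{D_\omega}\varphi-\E_{D_0^s}\varphi\bigr)^2\leq(2/N)^s.
\end{equation}
Consider a learner making $q$ queries of tolerance $1/q$, and answer with the expectation under $D_0^s$ whenever that answer is valid. Fix the learner's randomness, and let $f$ be its output when all answers are of this form. By~\eqref{eq:bessel}, the run on $D_\omega$ departs from this run for at most a $q^3(2/N)^s$ fraction of the $\omega$. Applying~\eqref{eq:bessel} to $\one\{f(x)=y\}$ gives $\E_\omega\acc_{D_\omega}(f)\leq a^s+(2/N)^{s/2}$.

The learner's average accuracy is thus at most $a^s+2q^3(2/N)^{s/2}$. Excess risk $(\beta/2)^s\leq\beta^s/2$ requires $4q^3\geq(\beta^2N/2)^{s/2}$, which implies the claim.
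\end{proof}

We also use the fact that $Q(\gamma\mid C^r,\mu^r)$ is nondecreasing in $r$. Indeed, one can append independent coordinates labeled by a fixed concept, average each query over them, and fix them at random in the output.

\subsection{Direct sums of arbitrary classes}

We first relate dictionaries to statistical queries. The next lemma is a form of a known duality~\cite{Szo09,Fel12,DFT15}. An \emph{$(N,\gamma)$-system} consists of functions $g_1,\ldots,g_N:\X\to[-1,1]$ and concepts $c_1,\ldots,c_N\in C$ such that
\begin{equation}\label{eq:system}
  |\E_\mu g_ig_j|\leq1/N\quad(i\neq j),\qquad \E_\mu g_j\sigma_{c_j}\geq\gamma .
\end{equation}

\begin{lemma}\label{lem:duality}
Let $0<\gamma\leq1/2$. If an $(N,\gamma)$-system exists, then for $1\leq s\leq r$,
\begin{equation}\label{eq:system-lower}
  Q\bigl((\gamma/4)^s\mid C^r,\mu^r\bigr)\geq(\gamma^2N/128)^{s/6}.
\end{equation}
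Otherwise $C$ has an $(N,\gamma)$-dictionary, and $Q(\gamma\mid C,\mu)\leq(N/\gamma)^{K_0}$ for a universal constant $K_0$.
\end{lemma}

\begin{proof}
For the first claim, apply Lemma~\ref{lem:lower} with uniformly random labels, $\psi_j=(-1)^yg_j(x)$, and $\beta=\gamma/2$.

If there is no system, take a maximal sequence satisfying~\eqref{eq:system}. It has fewer than $N$ members. By maximality, every $g:\X\to[-1,1]$ and every $c\in C$ satisfy $\E g\sigma_c\leq\gamma+N\max_j|\E gg_j|$. Equivalently,
\[
  \sup_{|g|\leq1}\ \min_{\|a\|_1\leq N}\E\Bigl[g\Bigl(\sigma_c-\sum_ja_jg_j\Bigr)\Bigr]\leq\gamma .
\]
The expression is affine in each variable, and $a$ ranges over a compact convex set. The minimax theorem therefore shows that the $g_j$ form a dictionary.

To learn $C$, minimize $\E|(-1)^y-v(x)|$ to within $\gamma$ over $v=\sum_ja_jg_j$ with $|a_j|\leq N$. The resulting value is at most $2L_D(C)+2\gamma$. Thresholding $v$ at a uniform point of $[-1,1]$ gives expected loss at most half of this value.
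\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
(a) Apply Proposition~\ref{prop:locate} with $h=h^\star$ and the given dictionary. At a center $c$, use all features $(J,\prod_{i\in J}g_i)$ with $|J|\leq m$ and $g_i\in G_i^c$. Coefficients bounded by $B=N^m$ can represent $p_J=v_J$ for every such $J$. If $\Delta(c,h^\star)\leq R_0$, then~\eqref{eq:products} bounds the left side of~\eqref{eq:local} by
\[
  e^{2R_0}\bigl(e^{2r\delta}-1\bigr)+\sum_{j>m}\frac{(2R_0)^j}{j!}
  \leq e^{2R_0}\bigl(e^{2r\delta}-1\bigr)+2^{-m}e^{4R_0}.
\]
This is at most $\eps$ for a suitable $m=O(\lambda)$ and large enough $K$. There are $(2rN)^{O(\lambda)}$ features, which gives the stated budget.

(b) Let $\delta'=(\eps/r)^{K'}$ be an accuracy that suffices in part (a). We may assume that $Q(\delta'/4\mid C,\mu)$ is finite. Put
\[
  N=\bigl\lfloor128\,Q(\delta'/4\mid C,\mu)^6/\delta'^2\bigr\rfloor+1.
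\]
Inequality~\eqref{eq:system-lower} for a single factor rules out an $(N,\delta')$-system. Hence an $(N,\delta')$-dictionary exists. Apply part (a), and take $K$ sufficiently large compared with $K'$.

(c) Write $Q=Q(\gamma\mid C,\mu)$, and take $K\geq11K_0$. If $Q=\infty$, systems of every size exist, and~\eqref{eq:system-lower} proves the claim. If $\gamma^KQ\leq1$, there is nothing to prove. Otherwise let $N$ be the largest integer below $\gamma Q^{1/K_0}$, so that $N\geq\gamma Q^{1/K_0}/2$. By Lemma~\ref{lem:duality}, an $(N,\gamma)$-system exists. The right side of~\eqref{eq:system-lower} is then at least
\[
  \bigl(\gamma^{11}Q^{1/K_0}\bigr)^{s/6}\geq(\gamma^KQ)^{s/K}.\qedhere
\]
\end{proof}

\subsection{Direct sums of VC classes}

Using one fine net as a dictionary in Theorem~\ref{thm:direct} would give budget $(r/\eps)^{O(\lambda)}$. This is too large when $\eps$ is very small. We instead locate $h^\star$ with a coarse net, and let each feature use fine nets in only a few coordinates.

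\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(a) Choose $m=O(\lambda)$, with $m\geq\lambda$, such that $(2/3)^me^{3R_0+18\lambda}\leq\eps$. Put $\delta_\ell=2^{-\ell}/b$. For $i\leq r$ and $1\leq\ell\leq m$, compute a $\delta_\ell$-net $\Net_{i,\ell}$ of $C$ under $\mu_i$, of size $(2^\ell b)^{O(1)}$. This takes budget $b^{O(\lambda)}$ and fails with probability at most $\eps$. Let $h_{i,\ell}\in\Net_{i,\ell}$ be within $\delta_\ell$ of $h_i^\star$.

The predictor $h=\bigotimes_ih_{i,1}$ satisfies $\Delta(h,h^\star)\leq r/b\leq\lambda$. The set $\{\sigma_f:f\in\Net_{i,1}\}$ is a dictionary for $h_{i,1}$ with error zero and size $b^{O(1)}$. Thus Proposition~\ref{prop:locate} applies with budget $b^{O(\lambda)}$.

At a center $c$, set $\Net_{i,0}=\{c_i\}$. For every nonzero $\boldsymbol\ell\in\mathbb Z_{\geq0}^r$ with $\sum_i\ell_i\leq m$, let $J$ be its support, and list all features
\[
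  \Bigl(J,\ \prod_{i\in J}\bigl(\one\{f_i\neq c_i\}-\one\{f_i'\neq c_i\}\bigr)\Bigr),
  \qquad f_i\in\Net_{i,\ell_i},\quad f_i'\in\Net_{i,\ell_i-1}.
\]
There are at most $\binom{r+m}{m}\leq(eb)^m$ vectors $\boldsymbol\ell$, and each gives $(2b)^{O(m)}$ features. The total is $b^{O(\lambda)}$.

To verify~\eqref{eq:local}, put $h_{i,0}=c_i$, $h_{i,m+1}=h_i^\star$, and
\[
  a_{i,\ell}=\one\{h_{i,\ell}\neq c_i\}-\one\{h_{i,\ell-1}\neq c_i\},\qquad1\leq\ell\leq m+1.
\]
Then $u_i=\sum_\ell a_{i,\ell}$. Also $\E|a_{i,1}|\leq\E u_i+\delta_1$, and $\E|a_{i,\ell}|\leq3\delta_\ell$ for $\ell\geq2$. If $\Delta(c,h^\star)\leq R_0$, it follows that
\[
  \sum_{i,\ell}(3/2)^\ell\,\E|a_{i,\ell}|\leq\tfrac32R_0+9\lambda.
\]
Expand each $u_J$ into products of the $a_{i,\ell}$, and let $p_J$ retain the products of total level at most $m$. These are listed features, so we may take $B=1$. Every omitted product has $(3/2)^{\sum_i\ell_i}\geq(3/2)^m$. By independence, the left side of~\eqref{eq:local} is at most
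\[
  (2/3)^m\prod_{i=1}^r\Bigl(1+2\sum_\ell(3/2)^\ell\,\E|a_{i,\ell}|\Bigr)
  \leq(2/3)^me^{3R_0+18\lambda}\leq\eps.
\]

(b) The upper bound follows from part (a). For the lower bound, let $c_0,c_1\in C$ agree at one point and differ at another. Put $s=\lfloor\log_{12}(1/\eps)\rfloor$, so that $\lambda/9\leq s\leq\lambda$.

Suppose first that $r/s\geq2^{21}$. Let $N$ be the largest power of two not exceeding $r/s$, and choose $\mu$ with $\mu(c_0\neq c_1)=1/N$. We apply Lemma~\ref{lem:lower} to $H=C^N$ and $\nu=\mu^N$. Call coordinate $i$ \emph{active} if $c_0(x_i)\neq c_1(x_i)$. Under $D_0$, give the active coordinates independent uniform labels, and give every other coordinate the label $c_0(x_i)$. Every product of copies of $c_0$ and $c_1$ is then Bayes optimal.

Let $((-1)^{z_{ji}})$, with $z_{ji}\in\{0,1\}$, be an $N\times N$ Hadamard matrix, and set $h_j=\bigotimes_ic_{z_{ji}}$. If exactly one coordinate is active, let $\psi_j=1$ when $h_j(x)=y$ and $\psi_j=-1$ otherwise. In all other cases let $\psi_j=0$. Under $D_0$, these functions have conditional mean zero, and they are orthogonal because the rows of the matrix are. Moreover,
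\[
  \E_{D_0}\bigl[\psi_j\one\{h_j(x)=y\}\bigr]=\tfrac12(1-1/N)^{N-1}\geq\tfrac16.
\]
Since $Ns\leq r$, $\eps\leq12^{-s}$, $N\geq1152^2$, and $b\leq2+2N\leq N^2$, we obtain
\[
  Q(\eps\mid C^r,\mu^r)\geq(N/1152)^{s/6}\geq N^{s/12}\geq b^{\lambda/216}.
\]

If $r/s<2^{21}$, then $b\leq2^{22}$. Use one coordinate, with $\mu$ concentrated on a point where $c_0$ and $c_1$ differ, and take $\E(-1)^y=\pm4\eps$. At tolerance $4\eps$ or more, both cases can be answered as if the label were uniform, and the average excess risk is $2\eps$. Hence the cost exceeds $1/(4\eps)\geq2^{\lambda/4}\geq b^{\lambda/216}$.

(c) A one-element class needs no queries. If $C=\{c,1-c\}$, the accuracies of the members of $C^r$ are the point masses of the random string $(y_i\oplus c(x_i))_{i\leq r}$. Grow its prefixes one bit at a time, estimate their probabilities to within $\eps/4$, and keep those with estimate at least $\eps/2$. At most $4/\eps$ prefixes of each length survive, and every string of probability at least $3\eps/4$ survives. Return the hypothesis of the surviving string with the largest estimate, or any hypothesis if none survives. Its excess risk is at most $\eps$.
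\end{proof}

When $r\geq2^{21}\lambda$, the lower bound uses only two concepts at distance $1/N$. It therefore also holds under a single fixed marginal for classes such as thresholds on $[0,1]$ with the uniform measure.

\section{Conclusion}

With independent instances, the cost of an agnostic direct sum is governed by a power of order $\log(1/\eps)$, and the number of factors enters only through the base. For every VC class with a consistency oracle, $C^r$ is learnable in time polynomial in $r$ at each fixed excess risk, and in time polynomial in $1/\eps$ when $r=O(\log(1/\eps))$. The classes $\F$ and $\G$, whose direct sums differ by a factor $r$ in sample size, differ superpolynomially in statistical query cost. At $\eps=1/r$ the first costs $r^{O(1)}$, while the second costs $r^{\Theta(\log r)}$, as does every VC class that contains it. Our bounds determine the exponents up to constant factors. They do not determine the optimal exponent for arbitrarily correlated instances, and the lower bounds do not cover algorithms outside the statistical query model.

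\end{document}
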